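# The Speed of Online Policy Gradient in Navigation Tasks with No Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online policy gradient improves a kernel policy along a single trajectory, without restarts. Its guarantees require the agent to keep returning to the same states, so they say nothing about a transient that is crossed only once. In this paper we ask whether learning can speed up the very trip during which it takes place. We answer this question for an untrained agent in $\mathbb R^n$ that is rewarded according to its displacements. With step size $\eta$, the agent acquires a velocity of order $\sqrt\eta$ on the line, $\eta\log(1/\eta)$ in the plane, and $\eta$ in higher dimensions. We find the leading constant in each case, for the stochastic algorithm itself and over horizons up to any power of $1/\eta$. Throughout the trip the policy stays far from being a critical point. In one and two dimensions, learning on the way is beneficial for every reward with a nonzero initial gradient. In three or more dimensions there are smooth rewards for which the agent travels in the wrong direction and earns less than if it did not learn, although every update is an unbiased gradient estimate.

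## I. Introduction

Policy gradient methods solve reinforcement learning problems by moving a policy along sampled gradients of its value [1]–[3]. In continuous spaces the policy can be taken in a reproducing kernel Hilbert space (RKHS), and each update then adds one kernel centered at a visited state [4], [5]. The gradient of a discounted value depends on the initial state, so these methods normally restart the system after each update.

Paternain, Bazerque and Ribeiro [6] remove the restarts by beginning each rollout where the previous one ended. They keep the discounted objective because it rewards good transient behavior, and they illustrate this with a corridor that should be crossed quickly. Their analysis, however, assumes that the discounted occupancy density is bounded below uniformly over initial states. This is a Doeblin condition, under which every fixed policy keeps revisiting the whole reachable set. Other analyses rest on ergodicity, resets or state coverage [7]–[9]. An agent without restarts crosses the corridor only once, and it updates its policy only near places where it has already been. Does it arrive any sooner because it learns?

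The usual approximation, which freezes the policy and averages over the stationary distribution of the state, is not available for this question. The closest work in reinforcement learning that we know is [10], which uses a renewal structure to show that Q-learning can be unstable on infinite state spaces. In probability, a particle pushed by kernels deposited along its own path is known as a Brownian polymer [11]. On the line, a nonnegative compactly supported kernel gives a law of large numbers with positive speed [12]. Norris, Rogers and Williams [13] compute the speed when the drift is a function of the local time; see also [14]. In the plane, positive speed is known for the related excited random walk [15], [16], and a diffusive weak coupling limit is known for self-repelling polymers [17]. These results do not determine the speed of a learning agent, whose kernels carry random vector weights that are correlated with its motion.

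We determine this speed in every dimension, as the step size $\eta$ tends to zero. Let $\gamma$ be the discount factor, $\ell$ the kernel bandwidth, and $g$ the gradient of the expected reward with respect to the mean action at the untrained policy. With $\theta=g/(1+\gamma)$, the velocity is

$$
v=\begin{cases}
\tfrac12\operatorname{sign}(g)\,\big(\pi\sqrt{2\pi}\,\ell\,|\theta|\,\eta\big)^{1/2}, & n=1,\\[2pt]
2\ell^2\,\theta\,\eta\log(1/\eta), & n=2,\\[2pt]
b\,\eta, & n\ge3,
\end{cases}\tag{1}
$$

where $b$ is the explicit vector in Proposition 2, assumed to be nonzero.

On the line we show that the learned policy is uniformly close to a multiple of the agent's local time (Proposition 1), which lets us transfer the constant of [13] to the algorithm (Theorem 1). In higher dimensions we separate the recent part of the trail from the old part, and show that the agent outruns the latter (Theorems 2 and 3). Section V turns (1) into statements about rewards and arrival times. In particular, learning on the way helps for every reward if and only if $n\le2$ (Theorem 4).

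## II. Problem Formulation

The states and actions belong to $\mathbb R^n$, and the dynamics are $s_{t+1}=s_t+a_t$ with $s_0=0$. Under a policy $h$ the agent selects $a_t=h(s_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. The function $h$ belongs to the vector-valued RKHS $\mathcal H$ with kernel $\kappa(s-s')I$, where

$$\kappa(x)=e^{-|x|^2/2\ell^2}.$$

For $\gamma\in(0,1)$, the value of $h$ from state $s$ is $U_s(h)=\mathbb E[\sum_t\gamma^tr(a_t)\mid s_0=s]$. We write $\bar r(x)=\mathbb E\,r(x+\xi_0)$ and require the following.

**Assumption 1.** The reward $r:\mathbb R^n\to\mathbb R$ is bounded and Lipschitz, and $g:=\nabla\bar r(0)=\mathbb E[r(\xi_0)\xi_0]\ne0$.

For example, $r(a)=\tanh(e_1^\top a)$ rewards progress toward a distant goal in the direction of the first coordinate vector $e_1$. Under the untrained policy $h=0$ the state is a random walk, which has no stationary distribution. Assumption 1 is in force throughout.

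### A. Online policy gradient

We study the algorithm of [6] with a constant step size and no compression. Let $T_k,T_k'$ be independent geometric variables, equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$. Iteration $k$ starts at time $t_k$, marks the time $u_k=t_k+T_k$, and ends at $t_{k+1}=u_k+T_k'+1$. During the iteration the agent uses $h_k$. Starting from $t_0=0$ and $h_0=0$, the update is

$$
h_{k+1}=h_k+\eta\,G_k\,\kappa(\cdot-s_{u_k}),\qquad
G_k=\frac{\xi_{u_k}}{1-\gamma}\sum_{t=u_k}^{t_{k+1}-1}r(a_t).\tag{2}
$$

The direction $G_k\kappa(\cdot-s_{u_k})$ is an unbiased estimate of $\nabla U_{s_{t_k}}(h_k)$ [5]. We denote by $h^t$ the policy in use at time $t$, and by $d_t=h^t(s_t)$ the drift.

Let $G_k^0$ be defined as $G_k$ with each $a_t$ replaced by $\xi_t$. The mean duration of an iteration is $\mu=(1+\gamma)/(1-\gamma)$, and $\mathbb EG_k^0=g/(1-\gamma)=\mu\theta$. Thus $\theta$ is the mean weight that the untrained agent deposits per unit of time.

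**Definition 1.** Given $v=v(\eta)\neq0$, an integer horizon $H=H(\eta)$ is *admissible* if $|v|^2H\to\infty$ as $\eta\to0$ and $H\le\eta^{-A}$ for some constant $A$. The agent *has velocity* $v$ if, for every admissible horizon,

$$\frac{1}{|v|H}\max_{t\le H}|s_t-vt|\to0\quad\text{in probability as }\eta\to0.$$

The lower bound on $H$ only asks that the displacement $|v|H$ exceed the exploration noise $\sqrt H$.

### B. Conventions and a stopping time

Fix $A\ge3$, and set $N=\lceil\eta^{-A}\rceil$, $\nu=\log(1/\eta)$ and $\lambda=\nu^{5/4}$. Constants $C$ do not depend on $\eta$, which is taken small. An event holds *with high probability* (w.h.p.) if its complement has probability $O(\eta^D)$ for every $D$. Following [18], we write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le\eta^{-\delta}y$ w.h.p. for every $\delta>0$.

We realize the noise as $\xi_t=B_{t+1}-B_t$ for a Brownian motion $B$. The event

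$$
\mathcal E=\Big\{t_{k+1}-t_k\le\lambda\ \text{ for }k\le N,\quad |B_t-B_u|\le\lambda\max(1,\sqrt{t-u})\ \text{ for }u\le t\le2N\Big\}
$$

holds w.h.p. Sums over iterations are considered in the filtration $\mathcal G_k$ generated by the first $k$ iterations. Sums and integrals over time are considered in the filtration $\mathcal F_t$ generated by $B$ up to time $t$ and by all the geometric variables. We use two standard martingale bounds.

* **(M1)** Suppose that martingale differences $Y_k$ have conditional $q$-th absolute moments at most $C_qw_k^q$ for all $q\ge2$, where the $w_k$ are predictable and $\sum_kw_k^2\prec y^2$. Then $\max_j|\sum_{k<j}Y_k|\prec y$. This follows by stopping and Burkholder's inequality [19].
* **(M2)** A real martingale that starts at zero and has jumps bounded by $\beta$ stays w.h.p. within $\pm(\sqrt{2\lambda V}+\lambda\beta)$ as long as its predictable quadratic variation is at most $V$ [20]. For continuous martingales one takes $\beta=0$.

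Bounds that depend on a point $x$ are proved for fixed $x$ and extended to all $x$ by a union bound over a grid of polynomial size. Except in one place, which we point out, this is justified because on $\mathcal E$ the quantities involved are $N^C$-Lipschitz in $x$ and negligible for $|x|>N^2$.

Let $P^mf(x)=\mathbb Ef(x+B_m)$ and $P=P^1$. Define

$$
\kappa_m(x)=P^m\kappa(x)=\Big(\frac{\ell^2}{\ell^2+m}\Big)^{n/2}e^{-|x|^2/2(\ell^2+m)},\qquad
\Lambda_t^m(x)=\sum_{u<t}\kappa_m(x-s_u).
$$

The function $\Lambda_t=\Lambda_t^0$ measures how often each place has been visited. Set $M=\lambda^3\eta^{-1/2}$ if $n=1$ and $M=\lambda^2$ if $n\ge2$. Our estimates are first proved up to the stopping time

$$\zeta=N\wedge\min\{t:\ \|\Lambda_t\|_\infty>M\ \text{ or }\ |d_t|>1\},$$

and are then used to show that $\zeta=N$ w.h.p. The following lemma is their starting point.

**Lemma 1.** *For every continuous function $f$,*

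$$\sum_{t<\zeta}|f(s_t)|\le CM\int\sup_{|y-x|\le1}|f(y)|\,dx.\tag{3}$$

*On $\mathcal E$, for all $t\le\zeta$ and $m\ge0$,*

$$|P^mh^t|\le C\eta\lambda^2\Lambda_t^m,\qquad\|h^t\|_\infty+\operatorname{Lip}(h^t)\le C\eta\lambda^2M.\tag{4}$$

*In particular, on $\mathcal E$ the inequality $\|\Lambda_\zeta\|_\infty\le M$ implies $\zeta=N$.*

*Proof.* Since $\|\Lambda_\zeta\|_\infty\le M+1$, every unit ball is visited at most $CM$ times before $\zeta$. This gives (3). On $\mathcal E$ we have $|G_k|\le C\lambda^2$, and the centers of the kernels in $h^t$ are states visited at distinct times before $t$. Hence (4) follows from (2) and (3). Finally, (4) shows that $|d_\zeta|\le1$, which gives the last claim. ∎

## III. On the Line the Policy Is the Local Time

In this section $n=1$, and by symmetry we take $g>0$. An agent moving at speed $v$ spends a time of order $1/v$ near each point, and so it learns a drift of order $\eta/v$. This suggests that $v$ has order $\sqrt\eta$. The constant is more delicate, because the time spent near a point remains random as $\eta\to0$.

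Define $X_t=B_t+\int_0^{t\wedge\zeta}d_{\lfloor u\rfloor}du$, which equals $s_t$ at integer times $t\le\zeta$. Let $L_t(x)$ be its local time, that is, the density of the time spent at $x$. Set $Z=\int\kappa=\sqrt{2\pi}\,\ell$ and $c=\eta\theta Z$. The next result identifies the whole policy.

**Proposition 1.** *With high probability $\zeta=N$. Moreover,*

$$\sup_{t\le\zeta}\,\sup_x|h^{\lfloor t\rfloor}(x)-cL_t(x)|\prec\eta^{3/4},\qquad
\sup_{t<\zeta}|d_{\lfloor t\rfloor}-cL_t(X_t)|\prec\eta^{3/4}.\tag{5}$$

*Proof.* We start with the regularity of the local time. For $x<y$ let $\mathcal M_t(x,y)=\int_0^t\mathbf 1_{(x,y]}(X_u)dB_u$. Tanaka's formula [21, Ch. VI] gives, for $t\le\zeta$,

$$\tfrac12\big(L_t(y)-L_t(x)\big)=\mathcal M_t(x,y)+\int_0^t\mathbf 1_{(x,y]}(X_u)\,d_{\lfloor u\rfloor}du+O(y-x).\tag{6}$$

On $\mathcal E$ we have $|X_u-s_{\lfloor u\rfloor}|\le2\lambda$. By (3), the time spent in $(x,y]$ before $\zeta$ is then at most $CM(y-x+\lambda)$. By (M2), w.h.p.

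$$|\mathcal M_t(x,y)|\le C\sqrt{\lambda M(y-x+\lambda)}\quad\text{for all }x<y,\ t\le\zeta.\tag{7}$$

Here the passage from a grid to all $x,y$ uses Kolmogorov's continuity estimate. It applies because the drift of $X$ is bounded by one, so that Tanaka's formula and the Burkholder–Davis–Gundy inequality give $\mathbb E\sup_{t\le N}|\mathcal M_t(x,y)|^q\le C_q(N(y-x))^{q/2}$.

Combining (4), (6) and (7), we obtain

$$|L_t(y)-L_t(x)|\prec\sqrt M+\eta M^2\prec\eta^{-1/4}\quad\text{for }|y-x|\le2\lambda,\ t\le\zeta.\tag{8}$$

Averaging over $y$ shows that $L_t(x)\prec M$, and then that

$$\kappa*L_t=ZL_t+O_\prec(\eta^{-1/4}).\tag{9}$$

We next compare $h_k$ with $\eta\theta\,\kappa*L_{t_k}$ by means of a Poisson equation, a standard device in stochastic approximation [7]. The function

$$f=\mu\theta\,\mathbb E\kappa_{T_0}-\theta\,\mathbb E\int_0^{t_1}\kappa_u\,du$$

is an even Schwartz function with zero integral. Its Fourier transform therefore vanishes to second order at the origin. The function $1-\mathbb Ee^{-t_1\omega^2/2}$ has a zero of order exactly two at $\omega=0$, is positive elsewhere, and tends to one at infinity. Dividing the transform by it produces a Schwartz function $\varphi$ with $\varphi-\mathbb E\varphi(\cdot+B_{t_1})=f$.

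For fixed $x$ define

$$Y_k=G_k\kappa(s_{u_k}-x)-\theta\int_{t_k}^{t_{k+1}}\kappa(X_u-x)\,du+\varphi(s_{t_{k+1}}-x)-\varphi(s_{t_k}-x).$$

Let $Y_k^0$ be the same expression with $G_k^0$ in place of $G_k$, evaluated along the driftless path $s_{t_k}+B_u-B_{t_k}$. Since $G_k^0$ is independent of $B_{u_k}-B_{t_k}$, the choice of $\varphi$ gives $\mathbb E[Y_k^0\mid\mathcal G_k]=0$.

The differences $Y_k^0\mathbf 1_{\{t_k<\zeta\}}$ satisfy the moment condition of (M1) with $w_k=(1+|s_{t_k}-x|)^{-2}\mathbf 1_{\{t_k<\zeta\}}$, and $\sum_kw_k\le CM$ by (3). When $t_{k+1}\le\zeta$, (4) and the Lipschitz property of $r$ give $|Y_k-Y_k^0|\prec\eta Mw_k$. Summing over the iterations, we find that for $t_k\le\zeta$

$$|\eta^{-1}h_k(x)-\theta\,\kappa*L_{t_k}(x)|\prec\sqrt M+\eta M^2\prec\eta^{-1/4}.$$

On $\mathcal E$, the function $\kappa*L_t$ changes by at most $\lambda$ within an iteration. Together with (8) and (9), this proves (5).

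It remains to show that $\zeta=N$. Work on the part of $\mathcal E$ where (7) holds and the errors in (5) are at most $\eta^{2/3}$, and suppose that $\|\Lambda_\zeta\|_\infty>M$. Let $x$ maximize $L_\zeta$ and put $L^*=L_\zeta(x)$. A unit interval is visited at no more than $(1+4\lambda)L^*$ integer times before $\zeta$, so $L^*\ge M/(C\lambda)$.

Set $J=M/\lambda^4$ and take $y\in(x,x+J]$. The occupation formula gives

$$\int_0^\zeta\mathbf 1_{(x,y]}(X_u)L_u(X_u)\,du=\tfrac12\int_x^yL_\zeta(z)^2dz.$$

Replacing $d_{\lfloor u\rfloor}$ by $cL_u(X_u)$ in (6) costs at most $\eta^{2/3}JL^*\le\eta^{1/6}L^*$. The martingale is at most $CM\lambda^{-3/2}$ by (7). Hence

$$L_\zeta(y)-L^*=c\int_x^yL_\zeta(z)^2dz+O(\lambda^{-1/2}L^*).$$

This first shows that $L_\zeta\ge L^*/2$ on $(x,x+J]$. Since the left side is not positive, taking $y=x+J$ then gives $cJL^*\le1$. But $cJL^*\ge\eta M^2/(C\lambda^5)=\lambda/C$, a contradiction. Lemma 1 completes the proof. ∎

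Proposition 1 says that the agent nearly solves $dX_t=cL_t(X_t)dt+dB_t$. This is the process of [13], whose speed is $v_c=\tfrac12\sqrt{\pi c}$. Over long horizons the two laws need not be close, so a law of large numbers for that process is not enough. We require an exponential bound.

**Lemma 2.** *Let $Q_c$ be the measure on paths $(X_t)_{t\le H}$ whose density with respect to Wiener measure is*

$$\exp\Big(c\int_0^HL_t(X_t)\,dX_t-\frac{c^2}2\int_0^HL_t(X_t)^2dt\Big).$$

*For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $Q_c(|X_H-v_cH|>2\varepsilon v_cH)\le C_\varepsilon e^{-cH/C_\varepsilon}$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For $n=1$ the agent has the velocity given in (1).*

*Proof.* Let $H\le N$ be admissible, so that $\eta H\to\infty$. Put $E_t=d_{\lfloor t\rfloor}\mathbf 1_{\{t<\zeta\}}-cL_t(X_t)$. The drift of $X$ is bounded, so Girsanov's theorem gives, for every event $F$ determined by $(X_t)_{t\le H}$,

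$$Q_c(F)=\mathbb E\Big[\mathbf 1_F\exp\Big(-\int_0^HE_t\,dB_t-\frac12\int_0^HE_t^2dt\Big)\Big].$$

By Proposition 1 and (M2), w.h.p. $\int_0^HE_t^2dt\le\eta^{4/3}H$ and $|\int_0^HE_t\,dB_t|\le(2\lambda\eta^{4/3}H)^{1/2}$. Both bounds are $o(\eta H)$. Therefore

$$\mathbb P(F)\le e^{o(\eta H)}Q_c(F)+o(1).$$

By Lemma 2, $X_H/(v_cH)\to1$ in probability.

The same argument applies at the times $\lfloor jH/K\rfloor$, $j=1,\dots,K$, for any fixed $K$. Moreover, $X_t-B_t+\eta^{2/3}t$ is nondecreasing w.h.p., and $\max_{t\le H}|B_t|+\eta^{2/3}H$ is $o(v_cH)$ in probability. Letting $K\to\infty$ gives the uniform convergence in Definition 1. ∎

## IV. In Higher Dimensions the Agent Outruns Its Trail

In this section $n\ge2$, so that $M=\nu^{5/2}$ and $\|h^t\|_\infty\prec\eta$ for $t\le\zeta$. We separate the effect of a kernel during the first $m$ steps after its creation from its later effect. Fix $\alpha\in[1,2)$ and $m=\lceil\eta^{-\alpha}\rceil$, and define

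$$\Gamma_m=\sum_{j=0}^{m-1}\kappa_j,\qquad b_m=\frac1\mu\,\mathbb E\big[G_0^0\,\Gamma_m(B_{t_1}-B_{u_0})\big].\tag{10}$$

Notice that $0\le\Gamma_m\le C\nu$. With $q=\ell^2+j\le2m$, we have $|\nabla\kappa_j(x)|\le Cq^{-(n+1)/2}e^{-|x|^2/8q}e^{-|x|^2/16m}$. Summing over $j$ gives

$$|\nabla\Gamma_m(x)|\le C\omega(x),\qquad\omega(x):=(1+|x|)^{1-n}e^{-|x|/\sqrt m}.\tag{11}$$

This weight satisfies $\omega(x+y)\le e^{C|y|}\omega(x)$, $\int\omega\le C\sqrt m$ and $\int\omega^2\le C\nu$. The next lemma shows that the recent trail acts as the constant drift $\eta b_m$.

**Lemma 3.** *Uniformly over integers $0\le u<t\le\zeta$,*

$$s_t-s_u=B_t-B_u+\eta b_m(t-u)+\sum_{j=u}^{t-1}P^mh^j(s_j)+O_\prec\Big(\sqrt m\,\big(1+\eta^2(t-u)\big)\Big).\tag{12}$$

*If $n=2$, then (12) also holds with $\eta\theta\Lambda_j^m(s_j)$ in place of $P^mh^j(s_j)$.*

*Proof.* Let $\Phi^j=\sum_{i=0}^{m-1}P^ih^j$, so that $h^j-P^mh^j=\Phi^j-P\Phi^j$. For $i\ge1$ we have $\operatorname{Lip}(P^if)\le Ci^{-1/2}\|f\|_\infty$. Hence (4) gives $\|\Phi^j\|_\infty\prec\eta m$ and $\operatorname{Lip}(\Phi^j)\prec\eta\sqrt m$ for $j\le\zeta$. Write

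$$
\begin{aligned}
d_j-P^mh^j(s_j)={}&\big[\Phi^j(s_j)-\Phi^{j+1}(s_{j+1})\big]+\big[\Phi^j(s_{j+1})-P\Phi^j(s_j+d_j)\big]\\
&+\big[P\Phi^j(s_j+d_j)-P\Phi^j(s_j)\big]+\big[(\Phi^{j+1}-\Phi^j)(s_{j+1})\big],
\end{aligned}
$$

and sum over $u\le j<t$. The first brackets telescope to $O_\prec(\eta m)$. The second brackets are martingale differences, and their sum is $O_\prec(\eta\sqrt{m(t-u)})$ by (M1). The third brackets contribute $O_\prec(\eta^2\sqrt m\,(t-u))$.

The last bracket vanishes unless $j+1=t_{k+1}$ for some $k$. In that case it equals $\eta G_k\Gamma_m(s_{t_{k+1}}-s_{u_k})$. Since $r$ and $\Gamma_m$ are Lipschitz, this is

$$\eta V_k+O_\prec(\eta^2),\qquad V_k:=G_k^0\,\Gamma_m(B_{t_{k+1}}-B_{u_k}).$$

The variables $V_k-b_m(t_{k+1}-t_k)$ are independent and centered, with $L^q$ norms at most $C_q\nu$. The iterations that end in $(u,t]$ are consecutive, number at most $t-u$, and have total duration $t-u+O(\lambda)$ on $\mathcal E$. Applying (M1) to every block of consecutive iterations, we see that the last brackets sum to

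$$\eta b_m(t-u)+O_\prec\big(\eta\sqrt{t-u}+\eta^2(t-u)\big).$$

Since $\eta m\le\sqrt m$ and $\eta\sqrt{t-u}\le1+\eta^2(t-u)$, we obtain (12).

Now let $n=2$. Both $\kappa_m(x)$ and $\sqrt m\,|\nabla\kappa_m(x)|$ are at most $Cm^{-1}e^{-|x|/\sqrt m}$, a function with bounded integral. In the difference $\eta^{-1}P^mh^j(x)-\theta\Lambda_j^m(x)$, drop the unfinished iteration, replace $G_k$ by $G_k^0$, and replace each state of iteration $k$ by $s_{t_k}$. By (3), these changes cost $O_\prec(m^{-1/2})$. What remains is

$$\sum_{k:\,t_{k+1}\le j}\big(G_k^0-\theta(t_{k+1}-t_k)\big)\,\kappa_m(x-s_{t_k}).$$

This is a partial sum of martingale differences, and $\sum_{t_k<\zeta}\kappa_m(x-s_{t_k})^2\le CM/m$ by (3). By (M1),

$$P^mh^j(x)=\eta\theta\Lambda_j^m(x)+O_\prec(\eta m^{-1/2})$$

uniformly in $x$ and $j\le\zeta$. Since $m\ge1/\eta$, we have $\eta m^{-1/2}\le\eta^2\sqrt m$, and the claim follows. ∎

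A similar decomposition bounds the number of visits to a point by the number of visits at scale $\sqrt m$.

**Lemma 4.** *With high probability, $\|\Lambda_\zeta\|_\infty\le\|\Lambda_\zeta^m\|_\infty+M/2$.*

*Proof.* See Appendix B. ∎

Lemmas 3 and 4 reduce both the computation of the velocity and the removal of the stopping time to upper bounds on $\Lambda^m$.

### A. The plane

Let $n=2$, and rotate the coordinates so that $\theta=|\theta|e_1$. The function $\Gamma_m$ is Lipschitz uniformly in $m$, and $\Gamma_m(0)=\ell^2\log m+O(1)$. Hence

$$b_m=\alpha\nu\,\ell^2\theta+O(1).\tag{13}$$

By Lemma 3, the old trail pushes only in the direction of $\theta$. A forward push can nevertheless return the agent to a point that it has fallen behind. The next lemma shows that this does not affect the leading logarithm.

**Lemma 5.** *Let $v_0=\tfrac12\ell^2|\theta|\eta\nu$ and $W_t=B_t+\int_0^t\beta_u\,du$. Suppose that $\beta$ is progressively measurable, with coordinates satisfying $v_0\le\beta^1\le C\eta M$ and $|\beta^2|\le C\eta$. Then for every stopping time $\tau\le N$ and every $\mathcal F_\tau$-measurable point $y$,*

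$$\mathbb E\Big[\int_\tau^N\kappa_m(W_t-y)\,dt\ \Big|\ \mathcal F_\tau\Big]\le(2-\alpha)\ell^2\nu+C\nu^{3/4}.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *For $n=2$ the agent has velocity $v=2\ell^2\theta\,\eta\log(1/\eta)$, and $\zeta=N$ w.h.p.*

*Proof.* We use Lemma 3 at two scales. First take $m_0=\lceil1/\eta\rceil$, and let $W$ be the process with drift

$$\beta_u=\eta b_{m_0}+\eta\theta\,\Lambda_{\lfloor u\rfloor}^{m_0}(s_{\lfloor u\rfloor})\,\mathbf 1_{\{u<\zeta\}}.$$

By (13) with $\alpha=1$ and the bound $0\le\Lambda^{m_0}_j\le M$ for $j<\zeta$, this drift satisfies the hypotheses of Lemma 5. Lemma 3 gives

$$s_t-s_u=W_t-W_u+O_\prec\big(\eta^{-1/2}+\eta^{3/2}(t-u)\big),\qquad u<t\le\zeta.\tag{14}$$

Now fix $\alpha\in[3/2,2)$ and the corresponding $m$. We claim that w.h.p., for all integers $u\le t<\zeta$ and all $t'\in[t,t+1]$,

$$\kappa_m(s_t-s_u)\le2\kappa_m(W_{t'}-W_u)+e^{-\lambda}.\tag{15}$$

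If $|s_t-s_u|>\lambda\sqrt m$, the left side is below $e^{-\lambda}$. This covers all lags $t-u>\eta^{-2.1}$, because (14) and $\beta^1\ge v_0$ then give $|s_t-s_u|\ge1/\eta$ on $\mathcal E$. In the remaining case the two arguments of $\kappa_m$ differ by at most $\eta^{-0.65}\le\eta^{0.1}\sqrt m$, so the ratio of the two values is $e^{O(\lambda\eta^{0.1})}$. This proves (15).

Summing (15) over $t$ yields

$$S_u:=\sum_{u\le t<\zeta}\kappa_m(s_t-s_u)\le2I_u+1,\qquad I_u:=\int_u^N\kappa_m(W_t-W_u)\,dt.$$

By Lemma 5 there is a constant $C_1$ such that, from any stopping time in $[u,N]$, the remainder of $I_u$ has conditional mean at most $C_1\nu$. Apply Markov's inequality at the successive times when the integral increases by $2C_1\nu$. This gives $\mathbb P(I_u>2jC_1\nu)\le2^{-j}$, and therefore $\max_uS_u\le C\lambda\nu$ w.h.p.

Tile the plane with squares of side $\sqrt m$. If $u$ is the first visit to a square, that square is visited at most $CmS_u$ times before $\zeta$. The maxima of $\kappa_m(x-\cdot)$ over the squares sum to at most $C/m$. Thus

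$$\|\Lambda_\zeta^m\|_\infty\le C\max_uS_u\le C\lambda\nu=o(M),$$

and Lemmas 4 and 1 give $\zeta=N$ w.h.p.

Finally, let $H\le N$ be admissible, and apply Lemma 3 at scale $m$ with $u=0$. Uniformly in $t\le H$, the Brownian term and the error term are $o(|v|H)$ in probability. By (13), $\eta b_m=\frac\alpha2v+O(\eta)$. Moreover $0\le\sum_{j<t}\Lambda_j^m(s_j)\le\sum_{u<H}S_u$. Consequently,

$$\frac{\max_{t\le H}|s_t-vt|}{|v|H}\le\frac{2-\alpha}2+\frac1{2\ell^2\nu H}\sum_{u<H}(2I_u+1)+o_{\mathbb P}(1).$$

By Lemma 5, the middle term has expectation at most $2-\alpha+o(1)$. Since $\alpha$ can be taken arbitrarily close to $2$, Markov's inequality completes the proof. ∎

### B. Three or more dimensions

For $n\ge3$ the series $\Gamma_\infty=\sum_j\kappa_j$ converges uniformly. Let $b$ be defined by (10) with $\Gamma_\infty$ in place of $\Gamma_m$, so that $|b_m-b|\le Cm^{-1/2}$. A crude count of visits now suffices.

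**Theorem 3.** *If $n\ge3$ and $b\ne0$, the agent has velocity $v=b\eta$, and $\zeta=N$ w.h.p.*

*Proof.* Take $\alpha=3/2$. The error in (12) is then $O_\prec(\eta^{-3/4}+\eta^{5/4}(t-u))$, also after $b_m$ is replaced by $b$. Work on the part of $\mathcal E$ where this error is always at most half of the right side of

$$|s_t-s_u-(B_t-B_u)-\eta b(t-u)|\le\eta^{-0.8}+\eta^{1.1}(t-u).\tag{16}$$

We prove (16) for all $u<t\le\zeta$ by induction on $t$.

Suppose that it holds for all pairs of times before $t$. Then any two states before time $t$ that are at least $\eta^{-2.1}$ steps apart are at distance greater than $2/\eta$. A ball of radius $1/\eta$ is therefore visited at most $\eta^{-2.1}+1$ times before $t$, and

$$\|\Lambda_t^m\|_\infty\le C\eta^{-2.1}m^{-3/2}+Ne^{-\eta^{-1/2}/C}\le C\eta^{0.15}.$$

By (4), $\|P^mh^j\|_\infty\le C\lambda^2\eta^{1.15}\le\eta^{1.1}/2$ for all $j<t$. Substituting in (12) gives (16) at time $t$.

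The same bound on $\Lambda_\zeta^m$, together with Lemmas 4 and 1, shows that $\zeta=N$ w.h.p. The velocity follows from (16) with $u=0$. ∎

## V. When Does Learning on the Way Help?

For $n\le2$ the agent returns many times to each kernel, and only the mean weight of the kernel matters. For $n\ge3$ it typically returns a bounded number of times. That number is correlated with the actions that determined the weight, and so $b$ need not be parallel to $g$. The correlation can be computed exactly.

**Proposition 2.** *For $n\ge3$ we have $b=\sum_{j\ge1}q_j\,\mathbb E[(\nabla r)(\sigma_j\xi_0)]$, where*

$$\sigma_j^2=1-\frac1{\ell^2+j},\qquad q_j=\frac1\mu\Big(\frac{\ell^2}{\ell^2+j}\Big)^{n/2}\sum_{i=1}^j\gamma^{i-1}\Big(1-\frac i{\ell^2+j}\Big)>0.$$

*Proof.* Condition on $T_0'+1=i$ in (10) and expand $\Gamma_\infty$. This gives the absolutely convergent series

$$b=\frac1\mu\sum_{i\ge1}\gamma^{i-1}\sum_{j\ge i}\sum_{k=1}^i\mathbb E\big[\xi_1\,r(\xi_k)\,\kappa(\xi_1+\dots+\xi_j)\big].$$

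Weight the law of $(\xi_1,\dots,\xi_j)$ by $\kappa(\xi_1+\dots+\xi_j)$. The total mass is $(\ell^2/(\ell^2+j))^{n/2}$. After normalization the law is centered Gaussian, and $\xi_k,\xi_{k'}$ have covariance $(\delta_{kk'}-1/(\ell^2+j))I$. Under this law, Gaussian integration by parts shows that $\xi_1r(\xi_k)$ has mean

$$\Big(\delta_{1k}-\frac1{\ell^2+j}\Big)\,\mathbb E[(\nabla r)(\sigma_j\xi_0)].$$

Summing over $k$ and $i$ proves the formula. ∎

Thus the agent follows a positive combination of the gradients that it would see with *less exploration noise* than it actually uses. We can now answer the question posed in the introduction.

**Theorem 4.** *Let $v$ be as in (1), with $b\ne0$ if $n\ge3$, and let $\eta\to0$.*

1. *For every admissible horizon,*
$$\frac1H\sum_{t<H}r(a_t)=\bar r(0)+g^\top v+o_{\mathbb P}(|v|).$$
2. *If $n\le2$, then $g^\top v>0$. If $n\ge3$, then for every $\gamma\in(0,1)$ and $\ell_0>0$ there is a smooth reward satisfying Assumption 1 such that $b$ is a negative multiple of $g$ for all bandwidths $\ell\le\ell_0$. For this reward $g^\top v<0$.*
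3. *If $|v|\rho\to\infty$ and $\rho$ is bounded by a power of $1/\eta$, the agent first leaves the ball of radius $\rho$ at time $(1+o_{\mathbb P}(1))\rho/|v|$.*
4. *With high probability, $\|\nabla U_s(h^t)\|_{\mathcal H}=\|\nabla U_0(0)\|_{\mathcal H}+o(1)$ uniformly in $s\in\mathbb R^n$ and $t\le N$. The limit is positive.*

*Proof.* The variables $r(a_t)-\bar r(d_t)$ are bounded martingale differences, and $\bar r(d_t)=\bar r(0)+g^\top d_t+O(|d_t|^2)$. Since $\zeta=N$ w.h.p., (4) gives $\max_{t\le N}|d_t|^2=o(|v|)$ w.h.p. The first claim follows from $\sum_{t<H}d_t=s_H-B_H$ and $\sqrt H=o(|v|H)$.

For $n\le2$ the second claim is read from (1). For $n\ge3$ take

$$r(a)=\sin(e_1^\top a)-\tfrac12\big(e^{3/2}-\varepsilon\big)\sin(2e_1^\top a).$$

Then

$$\mathbb E[(\nabla r)(\sigma\xi_0)]=\Big(e^{-\sigma^2/2}\big(1-e^{3(1-\sigma^2)/2}\big)+\varepsilon e^{-2\sigma^2}\Big)e_1.$$

Setting $\sigma=1$ gives $g=\varepsilon e^{-2}e_1$. The term without $\varepsilon$ is negative for every $\sigma<1$. Uniformly in $\ell\le\ell_0$ we have $\sum_jq_j\le C\ell^n$, $q_2\ge\ell^n/C$ and $\sigma_2^2\le1-1/(\ell_0^2+2)$. By Proposition 2, $b$ is parallel to $e_1$ and $e_1^\top b\le\ell^n(C\varepsilon-1/C)$. This is negative for small $\varepsilon>0$.

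The third claim is Definition 1 with $H=\lceil2\rho/|v|\rceil$.

For the last claim, run one iteration from $s$ under $h$ and one under the zero policy, with the same noise. The two weights differ by at most $C(T_0'+1)|\xi_{u_0}|\,\|h\|_\infty$, and the two centers differ by at most $T_0\|h\|_\infty$. The map $y\mapsto\kappa(\cdot-y)$ is bounded and Lipschitz in the RKHS norm. By unbiasedness,

$$\|\nabla U_s(h)-\nabla U_s(0)\|_{\mathcal H}\le C\|h\|_\infty,$$

and this tends to zero along the iterates by (4). Finally,

$$\nabla U_s(0)=\frac g{1-\gamma}\,\mathbb E\kappa(\cdot-s-B_{T_0})\tag{17}$$

is nonzero, and its norm does not depend on $s$. ∎

An agent that does not learn earns $\bar r(0)$ per step on average and needs a time of order $\rho^2$ to travel a distance $\rho$. Theorem 4 shows that learning makes this time linear in $\rho$, while the gradient of every value function remains essentially unchanged. This does not conflict with the convergence theorem of [6], whose lower bound on the occupancy density cannot hold on $\mathbb R^n$.

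The failure for $n\ge3$ does not come from misaligned gradients at the untrained policy. Since $\kappa>0$, (17) gives $\langle\nabla U_s(0),\nabla U_{s'}(0)\rangle_{\mathcal H}>0$ for all $s,s'$. It comes from the agent spending more time near some of its updates than near others.

## VI. Conclusion

We have computed the velocity that online policy gradient gives to an untrained agent in a navigation task with no stationary distribution. It has order $\sqrt\eta$, $\eta\log(1/\eta)$ or $\eta$ according to the dimension. The agent keeps moving into places where it has learned little, so its policy never approaches a critical point during the trip. Learning helps for every reward satisfying Assumption 1 exactly in the dimensions where the untrained walk is recurrent. Our results cover horizons up to any power of $1/\eta$. They do not cover the limit $t\to\infty$ at a fixed step size, or the degenerate case $b=0$.

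## Appendix

### A. Proof of Lemma 2

We use the Ray–Knight theorem of [13]; see also [14, Sec. 6]. Let $\phi\ge0$ be bounded and continuous, let $X$ solve $dX_t=\phi(L_t(X_t))dt+dB_t$ with $X_0=0$, and let $\tau_a$ be its hitting time of $a>0$. Then $Y_x=L_{\tau_a}(a-x)$, $x\ge0$, has the law of the solution of

$$dY_x=2\Big(\mathbf 1_{\{x\le a\}}-\int_0^{Y_x}\phi(l)\,dl\Big)dx+2\sqrt{Y_x}\,d\tilde B_x,\qquad Y_0=0,\tag{18}$$

where $\tilde B$ is a Brownian motion. In particular $\tau_a=\int_0^\infty Y_x\,dx$.

By Brownian scaling we may take $c=1$, the horizon becoming $cH$. Let $Q^K$ be the law of $X$ for $\phi(l)=\min(l,K)$. Its density agrees with that of $Q_1$ on paths whose local time stays below $K$. Fatou's lemma gives $Q_1(F)\le\liminf_KQ^K(F)$ for every event $F$.

From now on $Y$ solves (18) with $\phi(l)=l$, so its drift is $2\cdot\mathbf 1_{\{x\le a\}}-Y^2$. It does not explode on $[0,a]$ and is a nonnegative supermartingale afterwards, so its paths are bounded. Hence the law of $\tau_a$ under $Q^K$ converges in total variation to that of $\int_0^\infty Y_x\,dx$.

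Write $v_1=\sqrt\pi/2$ and $\bar y=1/v_1$. The drift of $X$ is nonnegative. Therefore $|X_H-v_1H|>2\varepsilon v_1H$ implies that $\tau_{(1+\varepsilon)v_1H}\le H$, or that $\tau_{(1-\varepsilon)v_1H}>H$, or that $B$ oscillates by at least $\varepsilon v_1H$ on $[0,H]$. The last event has exponentially small probability. It thus suffices to prove, for every $\varepsilon>0$, that

$$\mathbb P\Big(\Big|\int_0^\infty Y_x\,dx-\bar ya\Big|>\varepsilon a\Big)\le C_\varepsilon e^{-a/C_\varepsilon}.\tag{19}$$

On $[0,a]$ the generator of $Y$ is $\mathcal Af=2yf''+(2-y^2)f'$. Since $\mathcal Ae^y\le C-e^y$, we have $\mathbb Ee^{Y_a}\le C$ uniformly in $a$. Define $f$ by $f(0)=0$ and

$$f'(y)=\frac{e^{y^2/4}}{2y}\int_y^\infty(z-\bar y)e^{-z^2/4}dz.$$

The integral vanishes at $y=0$. Hence $f$ is smooth on $[0,\infty)$, with $|f'(y)|\le C/(1+y)$ and $\mathcal Af=\bar y-y$. By Itô's formula,

$$\int_0^aY_x\,dx-\bar ya=-f(Y_a)+\mathcal N_a,\qquad\langle\mathcal N\rangle_a=\int_0^a4Y_xf'(Y_x)^2dx\le Ca,$$

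where $\mathcal N$ is a continuous martingale. Each term on the right of the first identity exceeds $\varepsilon a/3$ in absolute value with exponentially small probability.

For $x\ge a$ use the function with $f_0(0)=0$ and $f_0'(y)=\frac12e^{y^2/4}\int_y^\infty e^{-z^2/4}dz$. It satisfies $0\le f_0'\le1$ and $2yf_0''-y^2f_0'=-y$. With $S_x=\int_a^xY_z\,dz$, Itô's formula gives $S_x\le Y_a+\mathcal N_x'$ for a continuous local martingale with $\langle\mathcal N'\rangle_x\le4S_x$.

Outside an event of probability at most $e^{-z/4}$, we have $\mathcal N'_x\le\langle\mathcal N'\rangle_x/8+z$ for all $x$, and hence $S_\infty\le2Y_a+2z$. So $S_\infty$ has an exponential tail, uniformly in $a$, and (19) follows. ∎

### B. Proof of Lemma 4

Fix $x$ and put $z_t=s_t-x$. From $\kappa=\kappa_m+\Gamma_m-P\Gamma_m$ we obtain

$$
\begin{aligned}
\Lambda_\zeta(x)-\Lambda_\zeta^m(x)={}&\Gamma_m(z_0)-\Gamma_m(z_\zeta)+\sum_{t<\zeta}\big[\Gamma_m(z_{t+1})-P\Gamma_m(z_t+d_t)\big]\\
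&+\sum_{t<\zeta}\big[P\Gamma_m(z_t+d_t)-P\Gamma_m(z_t)\big].
\end{aligned}
$$

The boundary terms are $O(\nu)$. By (11), each term of the last sum is at most $C|d_t|\omega(z_t)$ in absolute value. On $\mathcal E$, (3) and (4) bound this sum by $C\eta\lambda^2M^2\sqrt m=o(1)$.

The first sum is a martingale with increments bounded by $C\nu$. By (11) and the Gaussian Poincaré inequality, its conditional variances are at most $C\omega(z_t)^2$. By (3), they add up to at most $CM\nu$. Hence (M2) bounds the martingale w.h.p. by

$$C\sqrt{\lambda M\nu}+C\lambda\nu\le C\nu^{19/8}.$$

All these terms are $o(M)$, since $M=\nu^{5/2}$. A union bound over $x$ completes the proof. ∎

### C. Proof of Lemma 5

We use a barrier adapted to the plane with a half-line removed. Avoidance of a half-line also underlies the analysis of planar excited random walk [15], [16].

Translate so that $y=0$. Until $W^1\ge-1/v_0$ for the first time after $\tau$, the integrand is at most $\exp(-1/(4mv_0^2))$, and its total contribution is $o(1)$. We may therefore restart the clock at that time and assume $W_0^1\ge-1/v_0$. All expectations below are conditional on the past, and all time integrals run over the remaining bounded interval.

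Set $R=1/(\eta M)$, so that $m\le R^2$, $|\beta|\le C/R$ and $v_0\le1/R$. Define

$$\phi=\int_m^{R^2}\kappa_t\,dt,\qquad\psi(x)=\frac{e^{-|x|^2/4R^2}}{R|x|}.$$

Then $\frac12\Delta\phi=\kappa_{R^2}-\kappa_m$ and $0\le\phi\le\ell^2\log(R^2/m)\le(2-\alpha)\ell^2\nu$. Direct integration gives

$$|\nabla\phi(x)|\le2\ell^2|x|^{-1}e^{-|x|^2/2(R^2+\ell^2)}.$$

Thus $\kappa_{R^2}+|\beta||\nabla\phi|\le C\psi$, and Itô's formula yields

$$\mathbb E\int\kappa_m(W_t)\,dt\le(2-\alpha)\ell^2\nu+C\,\mathbb E\int\psi(W_t)\,dt.\tag{20}$$

To bound the last term, let $z(x)=|x|+x_1$ and

$$F(x)=f(z(x)),\qquad f(z)=\int_z^\infty(u+R)^{-1/2}e^{-v_0u}du.$$

We have $0\le F\le\sqrt{\pi/v_0}$. For $x\ne0$,

$$|\nabla z|^2=\frac{2z}{|x|},\qquad\Delta z=\frac1{|x|},\qquad\partial_1z=\frac z{|x|},\qquad|\partial_2z|\le1.$$

Using $f'<0$, $\beta^1\ge v_0$ and $\max(0,x_1)\le z\le2|x|$, we obtain

$$
\begin{aligned}
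\tfrac12\Delta F+\beta^\top\nabla F&\le\frac{zf''+\frac12f'+v_0zf'}{|x|}+C\eta|f'|\\
&=-\frac{Re^{-v_0z}}{2|x|(z+R)^{3/2}}+C\eta|f'|\\
&\le-\frac{\sqrt R}C\,\psi(x)+\frac{C\eta}{\sqrt R}\,e^{-v_0x_1}.
\end{aligned}
$$

The function $F$ is Lipschitz, and it is smooth away from the origin. A planar Brownian motion with bounded drift does not hit the origin at positive times, so Itô's formula applies to $F(W_t)$. Also, $\beta^1\ge v_0$ and $W_0^1\ge-1/v_0$ give $\mathbb Ee^{-v_0W_t^1}\le e^{1-v_0^2t/2}$. Therefore

$$\mathbb E\int\psi(W_t)\,dt\le\frac C{\sqrt{Rv_0}}+\frac{C\eta}{Rv_0^2}\le C\nu^{3/4}+C\nu^{1/2}.$$

Substituting in (20) completes the proof. ∎
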